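# Directed diffusion along volume-preserving Anosov flows in dimension three: Small eigenvalues and Gibbs measures

Claude

*Autonomous unpublished manuscript*

**A diffusion that is fast along a vector field $X$ and slow across it has been proposed as a way of integrating the field. We ask what it computes when the flow is chaotic, and we answer for smooth volume-preserving Anosov flows on closed three-manifolds. As $\varepsilon\to0$, the generator $-X^2-\varepsilon\Delta$ has a cluster of eigenvalues of order $1/\log^2\varepsilon$. We locate its lower edge and show that the exponent of its counting function is a restricted Legendre transform of the topological pressure. The envelopes of almost all the corresponding eigenfunctions approach an explicit invariant measure. This is a Gibbs measure whose temperature depends on the eigenvalue, or a mixture of such a measure with volume. At the edge, the eigenfunctions equidistribute if the entropy is less than twice the least Lyapunov exponent, and they concentrate on the least unstable invariant measures if it is greater.**

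In their article on diffusion maps, Coifman *et al.* (1) construct a diffusion that moves quickly along the level sets of a function, and they observe that its first nontrivial eigenfunction recovers those sets. They go on to propose integrating an arbitrary differential equation by a diffusion directed along its field. A chaotic equation, however, has no first integral for the eigenfunctions to find. The diffusion coordinates still exist, and it is natural to ask what they describe.

We show that, for volume-preserving Anosov flows in dimension three, they describe the thermodynamic formalism of the flow. By analogy with quantum ergodicity (2), one might expect most of them to be spread according to volume. This fails unless all closed orbits have the same Lyapunov exponent. The eigenfunctions favor the rare orbits that separate slowly, and moving toward the bottom of the spectrum amounts to lowering a temperature.

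Kernels adapted to a vector field were developed by Giannakis (3), and general anisotropic kernels by Berry and Sauer (4). In geometry, the limit we study is called adiabatic. Weyl laws at fixed energy are known for Riemannian foliations and some homogeneous examples (5, 6). For suspensions of linear maps, the spectrum can be found by separation of variables (7). The same operator models heat conduction in a chaotic magnetic field, where the logarithmic length scale goes back to Rechester and Rosenbluth (8). The closest rigorous work known to us concerns the dissipation time of noisy maps. Its logarithmic asymptotics were found for toral automorphisms in ref. 9, and bounds with different constants were proved for nonlinear Anosov maps in ref. 10. These works do not give the counting law or the distribution of eigenfunctions obtained below, for which we need no algebraic structure and no mixing assumption on the flow.

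## Directed Diffusion Along a Chaotic Field

**Construction of the Diffusion.** Let $M$ be a closed connected Riemannian three-manifold. Let $X$ be a smooth vector field whose flow $g_t$ is Anosov and preserves a probability measure $m$ with smooth positive density. *These assumptions hold throughout.* Norms and inner products are those of real $L^2(m)$ unless otherwise indicated. The directed diffusion has Dirichlet form

$$\mathcal E(f)=\int_M\big(|Xf|^2+\varepsilon|\nabla f|^2\big)\,dm. \tag*{[1]}$$

Let $0=\lambda_0<\lambda_1\le\cdots$ be its eigenvalues and $\{\phi_k\}$ any orthonormal basis of eigenfunctions.

When $m$ is the normalized Riemannian volume, the associated operator is $-X^2-\varepsilon\Delta$. If also $|X|=1$, this is the Laplace–Beltrami operator of the metric $|v_\parallel|^2/(1+\varepsilon)+|v_\perp|^2/\varepsilon$. It is therefore the small-bandwidth limit of the density-normalized diffusion built from that metric. We work with this continuum limit and do not discuss sampling.

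Set

$$L=\tfrac12\log(1/\varepsilon),\qquad N_\varepsilon(\tau)=\#\Big\{k\ge 0:\lambda_k\le\frac{\pi^2}{(\tau L)^2}\Big\}.$$

The idea behind this scale is simple. The slow diffusion erases details finer than $\sqrt\varepsilon=e^{-L}$. A bump that the flow can carry for a time $\tau L$ without creating such details supports a half sine wave of energy $\pi^2/(\tau L)^2$.

**A One-Parameter Family of Invariant Measures.** For an invariant probability measure $\mu$, let $H(\mu)$ be its entropy and $\chi(\mu)$ its mean positive Lyapunov exponent. Put

$$h=H(m)=\chi(m),\qquad \chi_{\min}=\min_\mu\chi(\mu),\qquad P(\beta)=\max_\mu\big(H(\mu)-\beta\chi(\mu)\big).$$

We recall the following facts (11, 12). Entropy is affine and upper semicontinuous, and $H\le\chi$. The maximum defining the pressure $P(\beta)$ is attained at a unique Gibbs measure $\mu_\beta$, which is ergodic and has positive entropy. One has $\mu_1=m$, and $\chi(\mu_\beta)=-P'(\beta)$ decreases continuously to $\chi_{\min}$. The measures $\mu_\beta$ are mutually singular unless all closed orbits have the same exponent.

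If $h\ge2\chi_{\min}$, put $\beta_c=\infty$. Otherwise $P(\beta)+\beta h/2$ is nonnegative at $\beta=2$ and decreases strictly to $-\infty$, and we let $\beta_c\ge2$ be its zero. In both cases $P(\beta)\ge-\beta h/2$ for finite $\beta\in[2,\beta_c]$. Define

$$\tau_*=\max\Big(\frac2h,\frac1{\chi_{\min}}\Big),\qquad \gamma(\tau)=\min_{2\le\beta\le\beta_c}\big(\beta+\tau P(\beta)\big)\quad(0<\tau<\tau_*). \tag*{[2]}$$

The interval $(0,\tau_*)$ is covered by three regimes, in each of which we specify two numbers $\beta$ and $p$.

- (*i*) If $\tau\le1/\chi(\mu_2)$, take $\beta=2$ and $p=1$. This includes all $\tau\le1/h$.
- (*ii*) If $\tau=1/\chi(\mu_\beta)$ for a finite $\beta\in[2,\beta_c]$, take this $\beta$ and $p=1$.
- (*iii*) If $\beta_c<\infty$ and $\tau>1/\chi(\mu_{\beta_c})$, take $\beta=\beta_c$ and define $p\in(0,1)$ by $p\chi(\mu_\beta)+(1-p)h/2=1/\tau$.

Finally, let

$$\bar\mu_\tau=p\,\mu_\beta+(1-p)\,m.$$

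**Eigenvalues and Eigenfunctions.** The first result describes the cluster of small eigenvalues.

**Theorem 1.** *For fixed $0<\tau<\tau_*$, we have $\gamma(\tau)>0$ and*

$$N_\varepsilon(\tau)=\varepsilon^{-\gamma(\tau)/2+o(1)}\qquad(\varepsilon\to0).$$

*For fixed $\tau>\tau_*$, we have $N_\varepsilon(\tau)=1$ for small $\varepsilon$. In particular, for every fixed $k\ge1$,*

$$\lambda_k\sim\frac{\pi^2\min(h,2\chi_{\min})^2}{\log^2\varepsilon}.$$

For $k\ge1$, define the *envelope* of $\phi_k$ as the measure

$$e_k=\tfrac12\big(\phi_k^2+\lambda_k^{-1}|X\phi_k|^2\big)\,m.$$

Its mass is at most 1.

**Theorem 2.** *Fix $0<\tau<\tau_*$, a continuous function $v$, and $\delta>0$. There is $c>0$ such that, for small $\varepsilon$,*

$$\Big|\int v\,de_k-\int v\,d\bar\mu_\tau\Big|\le\delta$$

*for all but at most $\varepsilon^cN_\varepsilon(\tau)$ of the indices $1\le k<N_\varepsilon(\tau)$. In regimes (i) and (ii), where $\bar\mu_\tau=\mu_\beta$, the same holds with $\phi_k^2m$ in place of $e_k$.*

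At the edge of the cluster, no exceptional set is needed.

**Theorem 3.** *Let $k=k(\varepsilon)\ge1$ satisfy $\lambda_k/\lambda_1\to1$, as any fixed $k$ does. If $h<2\chi_{\min}$, then $\phi_k^2m\to m$ weakly. If $h>2\chi_{\min}$, every weak limit of $\phi_k^2m$ is an invariant probability measure $\mu$ with $\chi(\mu)=\chi_{\min}$.*

**Examples and Diffusion Distances.** Let $X_0$ generate the geodesic flow of a closed surface of curvature $-1$, with Liouville measure $m_0$. Then $\gamma(\tau)=2-\tau$ and $\bar\mu_\tau=m_0$ for all $0<\tau<2$. Now change the speed to $X=X_0/q$, where $q>0$ is smooth and attains its maximum exactly on one closed orbit. Then

$$h=1\Big/\int q\,dm_0,\qquad \chi_{\min}=1/\max q.$$

The first diffusion coordinate equidistributes when $\max q<2\int q\,dm_0$, and it concentrates entirely on that orbit when $\max q>2\int q\,dm_0$. In the second case the diffusion does integrate the equation, but it returns a single periodic solution.

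Theorem 1 also gives the mean size of the diffusion distance $D_t^2(x,y)=\sum_ke^{-2t\lambda_k}(\phi_k(x)-\phi_k(y))^2$. For $t=sL^3$ with $s>0$ fixed,

$$\frac1L\log\iint D_t^2\,dm\,dm\ \longrightarrow\ \sup_{0<\tau<\tau_*}\Big(\gamma(\tau)-\frac{2\pi^2s}{\tau^2}\Big).$$

Indeed, the integral equals $2\sum_{k\ge1}e^{-2t\lambda_k}$, and one splits the sum into short intervals of $\tau$. Very small $\tau$ contribute negligibly, because the second term of Eq. **1** gives $\sum_ke^{-t\lambda_k}\le C\varepsilon^{-3/2}$ for $t\ge1$. Thus the mean square diffusion distance becomes small only at times of order $L^3$, although $1/\lambda_1$ is of order $L^2$.

## Multiscale Organization of the Flow

Constants are independent of $L$. They may depend on the other fixed parameters, except that a constant multiplying the small parameter $\eta$ does not depend on $\eta$. We write $U_tf=f\circ g_t$. We extend $H$ and $\chi$ homogeneously to finite nonnegative invariant measures $\xi$, whose mass we denote by $|\xi|$.

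**Symbolic Description.** Averaging the unstable expansion rate over a long time gives a positive Hölder function $u$ such that the unstable derivative of $g_t$ at $x$ is comparable to $e^{J_t(x)}$, where $J_t=\int_0^tu\circ g_s\,ds$. Then $\chi(\xi)=\int u\,d\xi$. The stable and unstable bundles are lines and volume is preserved, so the stable derivative is comparable to $e^{-J_t(x)}$. Hence

$$\|Dg_t(x)\|\le Ce^{|J_t(x)|}\qquad(t\in\mathbb R). \tag*{[3]}$$

We use the Markov coding of refs. 11 and 13. It consists of a mixing subshift of finite type $(\Sigma,\sigma)$, a positive Hölder function $r$, and a Hölder map $\kappa:\Sigma\to M$ with $\kappa(\sigma\omega)=g_{r(\omega)}\kappa(\omega)$. Each one-symbol cylinder is sent into the interior of a smooth disc transverse to $X$. The map $(\omega,s)\mapsto g_s\kappa(\omega)$, for $0\le s<r(\omega)$, is onto and finite-to-one. Up to null sets, it identifies $m$ with $\bar r^{-1}d\nu\,ds$. Here $\bar r=\int r\,d\nu$, and $\nu$ is the Gibbs measure of $-\psi$, where $\psi(\omega)=J_{r(\omega)}(\kappa\omega)$. This potential has pressure zero, and $\int\psi\,d\nu=h\bar r$.

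For an admissible word $w$, let $\nu(w)$ be the measure of its cylinder. Call $I(w)=-\log\nu(w)$ its *information*. Its *duration* $R(w)$ is the minimum on the cylinder of the corresponding Birkhoff sum of $r$. Both vanish for the empty word. We need four standard properties.

**(A)** *Gibbs property* (14). At every point of the cylinder, the Birkhoff sums of $\psi$ and $r$ equal $I(w)+O(1)$ and $R(w)+O(1)$. In particular, $I$ and $R$ are additive up to $O(1)$, and $\nu(ww')\asymp\nu(w)\nu(w')$ whenever $ww'$ is admissible.

**(B)** *Mixing of the shift* (14). Two events whose coordinates are separated by a gap of length $n$ satisfy $\nu(E\cap E')=(1+o(1))\nu(E)\nu(E')$, uniformly as $n\to\infty$.

**(C)** *Large deviations* (15). Fix $\eta>0$, and call a word *good* if each of its subwords satisfies $|I-hR|\le\eta L$. For large $L$, the bad words of any given length $O(L)$ have total measure at most $e^{-cL}$. This is the large deviation bound for the mean-zero function $\psi-hr$, summed over $O(L^2)$ subwords.

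**(D)** *Counting words.* Suppose that $R/L$ and $I/L$ converge uniformly to constants on nonempty sets of words $\mathcal W_L$, along a sequence $L\to\infty$. Then these constants are $|\xi|$ and $\chi(\xi)$ for an invariant measure $\xi$ with $\limsup L^{-1}\log\#\mathcal W_L\le H(\xi)$. Conversely, every $\xi$ admits such sets, for all large $L$, with $\#\mathcal W_L\ge e^{(H(\xi)-o(1))L}$.

The first half of (D) is the empirical-measure argument for the variational principle (16), applied to the most frequent word length. The second follows from the Shannon–McMillan–Breiman theorem and the entropy density of ergodic measures (17). Abramov's formula converts the entropy of the shift into that of the flow.

**Tubes at Scale $e^{-\ell}$.** Write $\omega[i,j)=\omega_i\cdots\omega_{j-1}$. For $\ell\ge0$, the *window* of $\omega$ is the smallest interval $[i,j)$, with $i<0<j$, for which both $\omega[i,0)$ and $\omega[0,j)$ have information at least $\ell$. Each half then has information $\ell+O(1)$. The cylinders specified on these windows form a partition of $\Sigma$, of Moran type, which refines as $\ell$ increases. We call the part of $M$ lying over one such cylinder an *$\ell$-tube*.

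An $\ell$-tube has measure $\asymp e^{-2\ell}$ by (A), and its base has diameter $O(e^{-\ell})$. For the latter, take first two sequences in the cylinder with the same past. They code points on one unstable curve of the section, whose distance along that curve is still bounded after expansion by a factor $\asymp e^\ell$. The same argument applies to stable curves, and a general pair is handled by splicing a past with a future. Comparing volumes now gives the following.

**(E)** *The $O(e^{-\ell})$-neighborhood of an orbit segment of bounded length meets $O(1)$ of the $\ell$-tubes.*

For real $\ell$, define $t_\ell(x)$ by $J_{t_\ell(x)}(x)=\ell$. On an $\ell$-tube, $t_\ell$ and $-t_{-\ell}$ equal the durations of the two halves of the window, up to $O(1)$. The usual bounded distortion estimate, which follows from Eq. **3** and the Hölder continuity of $u$, gives

$$t_{\pm\ell}(y)=t_{\pm\ell}(x)+O(1)\quad\text{if } \operatorname{dist}(y,g_sx)=O(e^{-\ell})\text{ for some }s=O(1). \tag*{[4]}$$

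Let $0\le\ell_0\le\ell_1\le L$. Applying (A) and (C) to the two extensions of a window, we find that

$$t_{\pm\ell_1}=t_{\pm\ell_0}\pm(\ell_1-\ell_0)/h+O(\eta L) \tag*{[5]}$$

on each $\ell_0$-tube, outside a subset of relative measure $O(e^{-cL})$.

Let $\Pi$ be conditional expectation on the $L$-tubes. Then

$$\|f-\Pi f\|^2\le C\mathcal E(f). \tag*{[6]}$$

To see this, enclose each tube in a flow box of length $\max r$ over a disc of radius $C\sqrt\varepsilon$. Apply the Poincaré inequality on the product of the disc and the interval, and sum. The boxes have bounded overlap by (E).

**A Variational Form of the Exponent.** Consider pairs $z=(\xi,\zeta)$, where $\xi$ is a finite invariant measure and $\zeta\ge0$. Put

$$m_z=\xi+\zeta m,\qquad |z|=|\xi|+\zeta,$$

$$\rho(z)=2-2\chi(\xi)-\zeta h,\qquad S(z)=H(\xi)+\rho(z).$$

Such a pair will describe a bump that follows an orbit with statistics $\xi$ for a time $|\xi|L$, and is spread over typical orbits for a time $\zeta L/2$ before and after. The number $\rho$ measures the resolution left unused.

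The set $\mathcal Z=\{\rho\ge0\}$ is compact and convex, $S$ is upper semicontinuous, and $\max_{\mathcal Z}|z|=\tau_*$. Moreover, $S(z)<2$ for every $z\ne0$, and

$$\rho(sz)=s\rho(z)+2(1-s),\qquad S(sz)=sS(z)+2(1-s). \tag*{[7]}$$

Shrinking a nonzero pair therefore strictly increases both $\rho$ and $S$.

**Lemma 1.** *For $0<\tau<\tau_*$,*

$$\gamma(\tau)=\max\{S(z):z\in\mathcal Z,\ |z|\ge\tau\},$$

*and every maximizer satisfies $m_z=\tau\bar\mu_\tau$. The function $\gamma$ is continuous and positive.*

*Proof.* By Eq. **7**, a maximizer has $|z|=\tau$. For such a pair and finite $\beta\in[2,\beta_c]$,

$$S(z)\le H(\xi)+\tfrac\beta2\rho(z)=\beta+H(\xi)-\beta\chi(\xi)-\tfrac12\zeta\beta h\le\beta+\tau P(\beta).$$

Equality holds exactly when $\xi$ is a multiple of $\mu_\beta$ and

$$(\beta-2)\rho(z)=0,\qquad \zeta\,\big(P(\beta)+\beta h/2\big)=0.$$

In each regime, the pair $(p\tau\mu_\beta,(1-p)\tau)$ lies in $\mathcal Z$ and satisfies these conditions. This proves the formula.

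Every maximizer must satisfy the same conditions with the same $\beta$. They force $\zeta=0$ unless $P(\beta)=-\beta h/2$. In that case, either $\beta=2$ and $\mu_2=m$, so that $m_z=\tau m$, or else $\rho(z)=0$. The last equation determines $\zeta$, because $\chi(\mu_\beta)=h/2+H(\mu_\beta)/\beta>h/2$.

Finally, $\gamma$ is concave by Eq. **2**, and shrinking a pair of mass $\tau_*$ gives $\gamma(\tau)\ge2(1-\tau/\tau_*)$. ∎

## Counting the Eigenvalues

**Slow Functions Have Long Correlations.** The constant $\pi$ comes from an extremal inequality of Bohman (18), which we use in the following form.

**Lemma 2.** *Let $0<T<\tau$. There are $c>0$ and a finite set $\Theta\subset(T,\infty)$ with this property: if $\|f\|=1$ and $\|Xf\|\le\pi/(\tau L)$, then $|\langle f,U_{\theta L}f\rangle|\ge c$ for some $\theta\in\Theta$.*

*Proof.* The function $\theta\mapsto\langle f,U_{\theta L}f\rangle$ is the characteristic function of a symmetric probability measure with second moment at most $\pi^2/\tau^2$. The set of all such measures is weakly compact. It therefore suffices to show that none of them has a characteristic function $F$ vanishing outside $[-T,T]$.

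Suppose one does, and put $G(\theta)=\sum_{n\in\mathbb Z}(-1)^nF(\theta+nT)$. This is a $C^2$ function with $G(0)=1$ and $G''(0)=F''(0)$. Its Fourier coefficients are nonnegative, and its frequencies are odd multiples of $\pi/T$. Hence $-F''(0)\ge\pi^2/T^2$, a contradiction. ∎

**The Coarse-Grained Flow.** We next bound the number of functions that can have such correlations. The operator $\Pi U_t\Pi$ is a version of the coarse-grained propagator of ref. 10.

**Lemma 3.** *Fix $0<T\le\tau_*$, $\theta>T$, and $\delta>0$, and let $t=\theta L$. For large $L$,*

$$\Pi U_t\Pi=K_0+K_1+K_2,$$

*where $K_0$ has an integral kernel bounded by $C$, and $\|K_1\|\le e^{-cL}$. If $T<\tau_*$, then $\|K_2\|_{HS}^2\le e^{(\gamma(T)+\delta)L}$. If $T=\tau_*$, then $K_2=0$.*

*Proof.* Use the normalized indicators of the $L$-tubes as a basis. The entry for two tubes with cylinders $Q,Q'$ is, up to a bounded factor,

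$$\frac1{\sqrt{\nu(Q)\nu(Q')}}\sum_n\int_{Q\cap\sigma^{-n}Q'}W_n\,d\nu. \tag*{[8]}$$

Here $W_n(\omega)$ is the length of the set of $s\in[0,r(\omega))$ for which $(\omega,s)$ makes exactly $n$ returns in time $t$. It is bounded, and it vanishes unless $R(\omega[0,n))=t+O(1)$.

Let $Q$ prescribe the coordinates in $[i',j)$, and let $\sigma^{-n}Q'$ prescribe those in $[i,j')$. Information increases under extension of a word, so $i'\le i$ and $j\le j'$ whenever the cylinders meet. We call $(n,i',j,i,j')$ the *type* of the term. There are $O(L^5)$ types.

*Disjoint windows.* Let $K_0$ collect the terms with $j\le i$. By (A), its integral kernel on a pair of tubes is at most $C\sum_w\nu(w)$, where $w=\omega[j,i)$ ranges over words whose duration lies in an interval of bounded length. Any sequence begins with only $O(1)$ such words, so the sum is bounded.

*Overlapping windows.* Fix a type with $i<j$. Write the two prescribed words as $aw$ and $wb$, where $w=\omega[i,j)$ is the overlap. The matrix of this type is block diagonal, with one block for each $w$. Its entries are at most

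$$\frac{C\nu(awb)}{\sqrt{\nu(aw)\nu(wb)}}\le C\sqrt{\nu(a)\nu(b)}.$$

The lengths of $a$ and $b$ are fixed, so each block has bounded Hilbert–Schmidt norm. By (C), the part of a block in which $a$ or $b$ is bad has exponentially small norm. Let $K_1$ collect these parts over all blocks and types. The norm of a block diagonal matrix is the largest norm of a block, so $\|K_1\|\le e^{-cL}$.

Let $K_2$ be the remainder. Up to a power of $L$, its squared Hilbert–Schmidt norm is bounded by the largest number of overlaps $w$ that occur in one type. To count them, put

$$Y(w_0)=2L-2I(w_0)-h\big(t-R(w_0)\big)$$

and distinguish two cases.

If $I(\omega[0,n))<L$, then $i<0$ and $j>n$. Take $w_0=\omega[0,n)$, whose duration is $t+O(1)$. The words $\omega[i,0)$ and $\omega[n,j)$ each have information $L-I(w_0)+O(1)$. Thus $w_0$ can be completed to $w$ in at most $Ce^{2L-2I(w_0)}\le Ce^{Y(w_0)}$ ways.

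If $I(\omega[0,n))\ge L$, then $0\le i<j\le n$. Take $w_0=w$. The words $\omega[0,i)$ and $\omega[j,n)$ each have information $L-I(w)+O(1)$. They are subwords of the good words $a$ and $b$, so each has duration $(L-I(w))/h+O(\eta L)$. Adding the three durations gives $Y(w_0)=O(\eta L)$.

In both cases, the number of overlaps is at most $\sum e^{Y(w_0)+C\eta L}$, where the sum is over words satisfying

$$R(w_0)\le t+O(1),\qquad Y(w_0)\ge-C\eta L.$$

Consider any sequence $L\to\infty$ on which this sum is nonempty. Group its words by the integer parts of $R$ and $I$, and keep the group with the largest contribution among these $O(L^2)$ groups. After passing to a subsequence, (D) provides a measure $\xi$ with $|\xi|\le\theta$. The pair $z=(\xi,\theta-|\xi|)$ satisfies $\rho(z)\ge-C\eta$, and the sum is at most $e^{(S(z)+C\eta+o(1))L}$.

Shrink $z$ to $z'=(T/\theta)z$. If $\eta$ is small, Eq. **7** gives $\rho(z')>0$ and $S(z')\ge S(z)$, while $|z'|=T$. For $T<\tau_*$, this yields $S(z)\le\gamma(T)$, and we take $C\eta<\delta$. For $T=\tau_*$, no such $z'$ exists, so the sum is empty for large $L$. ∎

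**The Upper Bound.** Let $0<T<\tau<\tau_*$. By Eq. **6**, every eigenfunction counted by $N_\varepsilon(\tau)$ satisfies $\|\phi_k-\Pi\phi_k\|=O(1/L)$. By Lemmas 2 and 3, it satisfies $|\langle\phi_k,(K_0+K_2)\phi_k\rangle|\ge c/2$ for some $\theta\in\Theta$. Since the $\phi_k$ are orthonormal,

$$N_\varepsilon(\tau)\le C\sum_{\theta\in\Theta}\|K_0+K_2\|_{HS}^2\le Ce^{(\gamma(T)+\delta)L}.$$

Letting $\delta\to0$ and $T\to\tau$ gives $\limsup L^{-1}\log N_\varepsilon(\tau)\le\gamma(\tau)$.

**The Spectral Gap.** Let $\tau>\tau_*$. Suppose that, along a sequence $\varepsilon\to0$, there are unit functions $f$ of mean zero with $\mathcal E(f)\le\pi^2/(\tau L)^2$. We contradict Lemma 2 by showing that $\langle f,U_tf\rangle\to0$ for $t=\theta L$ and every fixed $\theta>\tau_*$.

Put $F=\Pi f$, and let $G$ be its truncation to $[-A,A]$, with $A$ fixed. Then $\|F-G\|_1\le1/A$, and so $|\int G\,dm|\le1/A$. Since $K_2=0$ and $K_0$ has a bounded kernel,

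$$\langle f,U_tf\rangle=\langle G,U_tG\rangle+O(1/A)+o(1). \tag*{[9]}$$

Regard $F$ and $G$ as functions on $\Sigma$. For $s=\min r$, Eq. **6** gives $\|U_sF-F\|=O(1/L)$. Restricting to the last $s$ units of time under the roof, we obtain

$$\|G\circ\sigma-G\|_{L^2(\nu)}\le\|F\circ\sigma-F\|_{L^2(\nu)}=O(1/L).$$

Let $n_0=\lfloor t/\bar r\rfloor$. By telescoping, the maximum of $|G\circ\sigma^n-G\circ\sigma^{n_0}|$ over $|n-n_0|\le\eta L$ has $L^2(\nu)$ norm $O(\eta)$. By the ergodic theorem, the number of returns in time $t$ is $n_0+o(L)$ in probability. As $G$ is bounded and $\eta$ is arbitrary,

$$\langle G,U_tG\rangle=\bar r^{-1}\int rG\cdot(G\circ\sigma^{n_0})\,d\nu+o(1).$$

Each half of the window has length $L/(h\bar r)+o(L)$ in probability. Since $\theta>2/h$, we can choose $d$ with $1/(h\bar r)<d<\theta/(2\bar r)$. Then $G$ and $rG$ are within $o(1)$, in $L^1(\nu)$, of uniformly bounded functions of the coordinates in $[-dL,dL]$. Property (B) now gives

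$$\langle G,U_tG\rangle=\int G\,dm\int G\,d\nu+o(1)=O(1/A)+o(1).$$

Letting $A\to\infty$ in Eq. **9** proves the claim. Thus $N_\varepsilon(\tau)=1$ for small $\varepsilon$.

**Construction of Slow Functions.** We use an elementary counting principle. Suppose that unit vectors $f_1,\dots,f_D$ satisfy $\mathcal E(f_i)\le E$ and $\sum_i\langle v,f_i\rangle^2\le\Lambda\|v\|^2$ for all $v$. Then, for $E'>E$,

$$\#\{k:\lambda_k\le E'\}\ge(1-E/E')\,D/\Lambda. \tag*{[10]}$$

Indeed, $\sum_{\lambda_k\le E'}\langle\phi_k,f_i\rangle^2\ge1-E/E'$ for each $i$, and we sum over $i$.

Let $\tau<\theta<T<\tau_*$. Shrinking a maximizer for $\gamma(T)$, we obtain $z=(\xi,\zeta)$ with $|z|=\theta$, $\rho=\rho(z)>0$, and $S(z)\ge\gamma(T)$. Fix $0<\delta<\rho/2$ and define three scales by

$$\ell_0=\tfrac12\chi(\xi)L,\qquad \ell_1=\ell_0+\tfrac12\zeta hL,\qquad \ell=\ell_0+(\tfrac12\rho-\delta)L.$$

They satisfy $\ell+\ell_1=(1-\delta)L$.

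*Choice of bumps.* There are at least $e^{(H(\xi)-o(1))L}$ distinct $\ell_0$-tubes on which $t_{\ell_0}-t_{-\ell_0}=(|\xi|+o(1))L$. To obtain them, split each word supplied by (D) into two halves of information $\ell_0+o(L)$, place the origin at the split, and extend to a sequence. The resulting window differs from the word by $o(L)$ symbols, so each tube arises at most $e^{o(L)}$ times. Call these tubes *parents*.

Choose a point $x$ in a parent and set $s_\pm=t_{\pm\ell_0}(x)\pm\zeta L/2$. Then $s_+-s_-=(\theta+o(1))L$. By (E) and Eqs. **4** and **5**, with $\eta$ small,

$$|J_t(y)|\le\ell_1+\delta L/4\qquad(s_-\le t\le s_+) \tag*{[11]}$$

for all $y$ within $e^{-\ell_0}$ of the parent, outside a set $\Omega$ of measure $O(e^{-cL-2\ell_0})$.

The parent is a union of $\asymp e^{2(\ell-\ell_0)}$ of the $\ell$-tubes. To each such tube $V$ attach the bump

$$B=\big(1-e^\ell\operatorname{dist}(\cdot,V)\big)_+.$$

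Its support has measure $\asymp e^{-2\ell}$. By (E), the supports of all the bumps, over all parents, have bounded overlap. By Markov's inequality, at least half the bumps of each parent satisfy

$$m(\Omega\cap\operatorname{supp}B)\le Ce^{-cL-2\ell}. \tag*{[12]}$$

We retain these. Their total number is at least $e^{(S(z)-2\delta-o(1))L}$.

*Averaging along the flow.* We now average each bump against a sine, as is done for logarithmic quasimodes in ref. 19. Put $\alpha=\pi/(s_+-s_-)$ and

$$f_0=\int_{s_-}^{s_+}\sin\big(\alpha(t-s_-)\big)\,U_{-t}B\,dt.$$

The translates of $B$ may overlap, but positivity makes this harmless. Two integrations by parts give

$$-X^2f_0=\alpha^2f_0-\alpha\,(U_{-s_-}B+U_{-s_+}B)\le\alpha^2f_0.$$

Since $f_0\ge0$, it follows that $\|Xf_0\|\le\alpha\|f_0\|$. Also $f_0\ge c$ on the image of $V$ at time $(s_-+s_+)/2$, so $\|f_0\|\ge ce^{-\ell}$.

*Removal of the exceptional orbits.* Choose a smooth function $\tilde u$ so close to $u$ that its orbit integrals satisfy $|\tilde J_t-J_t|\le\delta L/4$ for all the times in use, which are $O(L)$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, with $|\vartheta'|\le2$, equal to 1 for $|s|\le\ell_1+\delta L/2$ and to 0 for $|s|\ge\ell_1+\delta L/2+1$. Define

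$$f=\int_{s_-}^{s_+}\sin\big(\alpha(t-s_-)\big)\,U_{-t}\big(B\,\vartheta(\tilde J_t)\big)\,dt.$$

By Eq. **11**, the function $B(1-\vartheta(\tilde J_t))$ and its $t$-derivative vanish outside $\Omega\cap\operatorname{supp}B$, and both are bounded. Applying $X$ to these integrals amounts to differentiating in $t$ the factors other than $U_{-t}$. Hence Eq. **12** gives

$$\|f-f_0\|+\|X(f-f_0)\|\le CLe^{-cL/2-\ell}.$$

Where the cutoff or its derivative is nonzero, $|J_t(y)|\le\ell_1+3\delta L/4+1$. At the point $g_ty$, Eq. **3** bounds the gradient of $U_{-t}B$ by $Ce^{\ell+|J_t(y)|}$. It also bounds the gradient of $U_{-t}\tilde J_t=\int_0^t\tilde u\circ g_{-s}\,ds$ by $Ce^{|J_t(y)|}$. Each integrand is supported on a set of measure $O(e^{-2\ell})$, so

$$\sqrt\varepsilon\,\|\nabla f\|\le CLe^{-\delta L/4-\ell}.$$

Altogether, $\|f\|\ge ce^{-\ell}$ and

$$\mathcal E(f)\le(1+o(1))\frac{\pi^2}{(\theta L)^2}\|f\|^2,$$

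uniformly over the retained bumps.

*Counting.* Since $0\le f\le f_0$, the Cauchy–Schwarz inequality and the bounded overlap of the bumps give

$$\sum_f\langle v,f\rangle^2\le CL\int_{|t|\le CL}\sum_B\langle U_t|v|,B\rangle^2dt\le CL^2e^{-2\ell}\|v\|^2.$$

Thus Eq. **10** applies to the normalized functions with $\Lambda=CL^2$, and

$$\liminf L^{-1}\log N_\varepsilon(\tau)\ge\gamma(T)-2\delta.$$

Letting $\delta\to0$ and $T\to\tau$ completes the counting law. Since $\gamma>0$, we have $N_\varepsilon(\tau)\to\infty$ for every $\tau<\tau_*$. Together with the spectral gap, this gives $\lambda_k\sim\pi^2/(\tau_*L)^2$ for fixed $k\ge1$, and Theorem 1 is proved. ∎

## Distribution of the Eigenfunctions

Theorem 1 holds for every flow in our class, so we may perturb the flow and read off the location of the eigenfunctions from the response of the spectrum. This is the Hellmann–Feynman principle, applied to the counting function.

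**Changing the Speed.** Let $v$ be smooth and $q=1+sv$, with $s>0$ small. The field $X/q$ is Anosov and preserves $qm$. Multiply the Riemannian metric by $q$. The Rayleigh quotient of the new directed diffusion is then

$$\mathcal R_s(f)=\frac{\int\big(q^{-1}|Xf|^2+\varepsilon|\nabla f|^2\big)\,dm}{\int qf^2\,dm}.$$

Writing $e_k(v)=\int v\,de_k$, and similarly for other measures, we have

$$\mathcal R_s(\phi_k)=\lambda_k\big(1-2s\,e_k(v)+O(s^2)\big), \tag*{[13]}$$

uniformly in $k\ge1$ and $\varepsilon$.

The finite invariant measures of $X/q$ are the measures $q\xi$. Their homogeneous exponents and entropies are still $\chi(\xi)$ and $H(\xi)$, the latter by Abramov's formula. The new value of $h$ is $h/m(q)$. Consequently $z\mapsto(q\xi,\zeta\,m(q))$ identifies the two sets of pairs and preserves $\rho$ and $S$. It changes only the mass, which becomes

$$|z|+s\,m_z(v). \tag*{[14]}$$

We also record a simple observation. If $\lambda_k\to0$, then

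$$\int(Xv)\phi_k^2\,dm=-2\int v\phi_k\,X\phi_k\,dm\to0.$$

Hence, along any sequence on which $\phi_k^2m\to\mu$ and $e_k\to e$,

$$\mu\text{ is an invariant probability measure, and }\mu\le2e. \tag*{[15]}$$

**Proof of Theorem 2.** By uniform approximation, we may assume that $v$ is smooth. Suppose the first assertion fails. After possibly replacing $v$ by $-v$, there is a sequence $\varepsilon\to0$ along which at least $e^{(\gamma(\tau)-o(1))L}$ of the counted eigenfunctions satisfy $e_k(v)>\bar\mu_\tau(v)+\delta$. Put

$$\tau_s=\tau\big(1+s\bar\mu_\tau(v)+s\delta/2\big).$$

For small fixed $s$, Eq. **13** shows that these functions have $\mathcal R_s(\phi_k)\le(1-s\delta/2)\pi^2/(\tau_sL)^2$. They are orthonormal for $m$, so after normalization they satisfy the hypothesis of Eq. **10** for the new diffusion with bounded $\Lambda$. That diffusion therefore has at least $e^{(\gamma(\tau)-o(1))L}$ eigenvalues up to $\pi^2/(\tau_sL)^2$.

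Apply Theorem 1 and Lemma 1 to $X/q$, at parameters increasing to $\tau_s$. By compactness and Eq. **14**, there is $z_s\in\mathcal Z$ with

$$S(z_s)\ge\gamma(\tau),\qquad |z_s|+s\,m_{z_s}(v)\ge\tau_s.$$

By Lemma 1 for $X$, the first inequality forces $|z_s|\le\tau$. The second then gives

$$m_{z_s}(v)\ge\tau\big(\bar\mu_\tau(v)+\delta/2\big).$$

As $s\to0$, a subsequence of $z_s$ converges to a pair $z$ with $|z|=\tau$ and $S(z)\ge\gamma(\tau)$. Lemma 1 gives $m_z=\tau\bar\mu_\tau$, which contradicts the last inequality.

In regimes (*i*) and (*ii*), the measure $\bar\mu_\tau$ is ergodic. By Eq. **15**, $e_k\to\bar\mu_\tau$ then implies $\phi_k^2m\to\bar\mu_\tau$. Thus, for small $\varepsilon$, the desired estimate for $\phi_k^2m$ holds whenever $e_k$ lies in a suitable weak neighborhood of $\bar\mu_\tau$. Such a neighborhood is defined by finitely many test functions, and we apply the first assertion to each. ∎

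**Proof of Theorem 3.** Pass to a sequence on which $e_k\to e$ and $\phi_k^2m\to\mu$. Any weak $L^2$ limit of $\phi_k$ is invariant and has mean zero, so it vanishes by ergodicity. The mean of $\phi_k$ with respect to $qm$ therefore tends to zero. After subtracting this mean, we can use $\phi_k$ as a test function for the first nonzero eigenvalue of the new diffusion.

Theorem 1 and Eqs. **13** and **14** then provide $z_s\in\mathcal Z$ with

$$|z_s|+s\,m_{z_s}(v)\ge\tau_*\big(1+s\,e(v)-Cs^2\big).$$

Since $|z_s|\le\tau_*$, letting $s\to0$ gives a pair $z\in\mathcal Z$ with $|z|=\tau_*$ and $m_z(v)\ge\tau_*e(v)$. This holds for every smooth $v$. By the Hahn–Banach theorem, $e$ belongs to the compact convex set

$$\{m_z/\tau_*:\ z\in\mathcal Z,\ |z|=\tau_*\}.$$

Recall that $\mathcal Z$ is defined by $2\chi(\xi)+\zeta h\le2$. If $h<2\chi_{\min}$, a pair of maximal mass has $\xi=0$. Then $e=m$, and Eq. **15** gives $\mu=m$. If $h>2\chi_{\min}$, a pair of maximal mass has $\zeta=0$ and $\chi(\xi)=\chi_{\min}|\xi|$. Then $\mu$ and $2e-\mu$ are invariant probability measures whose exponents average to $\chi_{\min}$. Both exponents must equal $\chi_{\min}$. ∎

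## Summary

For a smooth volume-preserving Anosov flow on a closed three-manifold, we have determined the lower edge and the counting exponent of the eigenvalues of order $1/\log^2\varepsilon$ of the directed diffusion. We have also found the limiting envelope of almost every corresponding eigenfunction. In place of first integrals, the diffusion finds the Gibbs measures $\mu_\beta$, with $\beta$ increasing from 2 as the eigenvalue decreases. When $h>2\chi_{\min}$, this continues until only the least unstable measures remain. When $h<2\chi_{\min}$, it stops at $\beta_c$, and the mass of the envelope passes continuously back to the volume measure. The proofs use uniform hyperbolicity and one-dimensional stable and unstable bundles, and they do not cover higher dimensions or flows with both regular and chaotic regions.

---

1. Coifman, R. R., Lafon, S., Lee, A. B., Maggioni, M., Nadler, B., Warner, F. & Zucker, S. W. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 7426–7431.
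2. Shnirelman, A. I. (1974) *Usp. Mat. Nauk* **29** (6), 181–182.
3. Giannakis, D. (2015) *SIAM J. Appl. Dyn. Syst.* **14,** 556–608.
4. Berry, T. & Sauer, T. (2016) *Appl. Comput. Harmon. Anal.* **40,** 439–469.
5. Kordyukov, Y. A. (1995) *Adiabatic Limits and Spectral Geometry of Foliations*, arXiv:dg-ga/9506005.
6. Kordyukov, Y. A. & Yakovlev, A. A. (2007) *Adiabatic Limits and the Spectrum of the Laplacian on Foliated Manifolds*, arXiv:math/0703785.
7. Bolsinov, A. V., Dullin, H. R. & Veselov, A. P. (2006) *Commun. Math. Phys.* **264,** 583–611.
8. Rechester, A. B. & Rosenbluth, M. N. (1978) *Phys. Rev. Lett.* **40,** 38–41.
9. Fannjiang, A. & Wołowski, L. (2003) *J. Stat. Phys.* **113,** 335–378.
10. Fannjiang, A., Nonnenmacher, S. & Wołowski, L. (2004) *Nonlinearity* **17,** 1481–1508.
11. Bowen, R. & Ruelle, D. (1975) *Invent. Math.* **29,** 181–202.
12. Parry, W. & Pollicott, M. (1990) *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*, Astérisque **187–188**.
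13. Bowen, R. (1973) *Am. J. Math.* **95,** 429–460.
14. Bowen, R. (1975) *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics **470** (Springer, Berlin).
15. Young, L.-S. (1990) *Trans. Am. Math. Soc.* **318,** 525–543.
16. Walters, P. (1982) *An Introduction to Ergodic Theory* (Springer, New York), Chap. 8.
17. Eizenberg, A., Kifer, Y. & Weiss, B. (1994) *Commun. Math. Phys.* **164,** 433–454.
18. Bohman, H. (1960) *Ark. Mat.* **4,** 99–157.
19. Eswarathasan, S. & Nonnenmacher, S. (2017) *Ann. Inst. Fourier* **67,** 2307–2347.
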